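# Order Determination for Tensor-valued Observations under Unknown Separable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent dimensions of tensor-valued data are usually estimated from mode-wise scatter matrices, which cannot tell a weak signal from correlated noise. We let the noise have an unknown Kronecker product covariance. We first show that the latent dimensions remain identifiable if three modes are compressible, or if two are and one of them by more than half.

We then locate a sharp threshold in high dimensions. The setting has Gaussian noise, $m\ge2$ modes of comparable size $p$, latent dimensions at most $p^{1/3-\delta}$, and a signal with bounded fourth moment on the critical scale. It also requires a sample size condition, which every noise covariance meets once $n\ge p\log^4p$. Let $\theta_k$ be the smallest whitened signal eigenvalue in mode $k$, in units of the white-noise threshold of the higher-order singular value decomposition. If $\sum_k\theta_k^2/(1+\theta_k^2)>1$, a polynomial-time estimator recovers all latent dimensions with probability tending to one. If the sum is below one, no polynomial of degree at most $\min(n,p)^{1/4}$ strongly separates white noise from a mixture of such models with growing latent dimensions.

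## 1 Introduction

### 1.1 Tensors and correlated noise

Images and videos are commonly compressed by writing each observation as a small core tensor, multiplied by a loading matrix in each mode, plus noise. The dimensions $d_1,\dots,d_m$ of the core, also called the orders, have to be chosen from the data.

The noise in such data is seldom white. Blurring, interpolation and uneven sensor gain give it a covariance along rows, columns and channels. The standard description of this is a separable covariance $\Sigma_1\otimes\cdots\otimes\Sigma_m$. For vectors, an unknown noise covariance makes the order meaningless, since it can absorb any signal. We show that tensors behave differently, and we determine how strong the signal has to be.

### 1.2 Order determination

Luo and Li [1] estimate an order by appending artificial noise variables to the data. Radojičić, Lietzén, Nordhausen and Virta [2] combine this idea with the higher-order singular value decomposition (HOSVD) and give a consistency theorem for fixed dimensions and white Gaussian noise. They leave the high-dimensional case open, and [3] later treats it for vectors. The artificial noise must imitate the real noise, so the noise covariance has to be known up to a scalar.

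One feature of [2] suggests that more is possible. Its estimator of the noise variance is pooled over the modes, so that a compressible mode reveals the noise level of the others. Our starting point is that a compressible mode reveals their entire noise covariance.

### 1.3 Relation to previous work

In white noise and for fixed orders, the HOSVD has a spectral transition, which in our units lies at $\theta_k=1$ [4]. See [5] for the corresponding statistical and computational rates. For rank-one signals the constant can be lowered by spending more polynomial time [6, 7].

Work on other noise covariances relies on further information. Examples are factors that dominate the noise [8], serially dependent factors with serially uncorrelated noise [9], a diagonal noise covariance [10], or a separate sample of pure noise [11]. We use none of these. To our knowledge, the following results are new.

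1. The orders are identifiable under arbitrary separable noise, subject to compressibility conditions that cannot be relaxed (Theorem 1).
2. In the high-dimensional Gaussian-noise setting of Assumptions 1 and 2, the orders can be recovered exactly in polynomial time when
$$\sum_{k=1}^m\frac{\theta_k^2}{1+\theta_k^2}>1\tag{1}$$
(Theorem 2). For equal strengths this reads $\theta>(m-1)^{-1/2}$. Thus, for $m\ge3$, recovery under unknown noise begins below the threshold of the HOSVD under known noise.
3. Under the reverse strict inequality, and for growing orders, low-degree polynomials cannot even separate the signal model from white noise (Theorem 3).

Several ingredients are borrowed. Viewing a two-mode covariance as an operator on matrices is the rearrangement of Van Loan and Pitsianis [12]. The diagonal correction in our spectral step follows the Bethe Hessian [13] and its analogue for block-structured spiked matrices [14]. The refinement step is related to higher-order orthogonal iteration [15]. Covariances with spherical mode-wise marginals, which drive our lower bound, are the core covariances of Hoff, McCormack and Zhang [16]. The low-degree method is surveyed in [17].

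### 1.4 Organization of the manuscript

Section 2 gives the model and its identifiability. Section 3 develops the estimator, first for the population and then for the sample. Section 4 contains the lower bound and Section 5 a discussion. Notation is in Appendix A and all proofs are in Appendix B.

## 2 Model

Fix $m\ge2$. Let $\mathcal X^1,\dots,\mathcal X^n\in\mathbb R^{p_1\times\cdots\times p_m}$ be independent copies of
$$\mathcal X=(\mathcal S+\mathcal E)\times_{k=1}^m\Sigma_k^{1/2},\qquad \mathcal S=\mathcal Z\times_{k=1}^mU_k.\tag{2}$$
The matrices $\Sigma_k\succ0$ are unknown, as are the $p_k\times d_k$ matrices $U_k$, which have orthonormal columns. The core $\mathcal Z$ and the noise $\mathcal E$ are independent and have mean zero. The entries of $\mathcal E$ are uncorrelated with unit variance, and $\mathbb E(\mathcal Z_k\mathcal Z_k')\succ0$ for all $k$. Pure noise, with all $d_k=0$, is allowed. Passing the signal through $\Sigma_k^{1/2}$ is only a parametrization, and it does not change the orders.

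The covariance of $\operatorname{vec}\mathcal X$ is $\Sigma^\otimes+L$, where $\Sigma^\otimes=\bigotimes_k\Sigma_k$ and $L\succeq0$ is the covariance of the signal. The order $d_k$ is the rank of the mode-$k$ marginal of $L$.

**Theorem 1.** *Restrict Model (2) by one of the following conditions:*

- *(a) $d_k<p_k$ for three given modes;*
- *(b) $d_k<p_k$ and $d_l<p_l/2$ for two given modes $k\neq l$.*

*Then the covariance of $\mathcal X$ determines $\Sigma^\otimes$, $L$ and all the orders.*

**Remark 1.** Let $P_k=U_kU_k'$. One compressible mode is not enough, because $I+P_1\otimes I\otimes\cdots\otimes I$ is itself separable. The bound $p_l/2$ cannot be raised either, because
$$I+3P_1\otimes P_2=\tfrac14(I+3P_1)\otimes(I+3P_2)+\tfrac34(I-P_1)\otimes(I-P_2)$$
has both the orders $(d_1,d_2)$ and the orders $(p_1-d_1,p_2-d_2)$.

Let $\mathbb M_e$ be the set of sums $\Sigma^\otimes+L$ in which $\Sigma^\otimes\succeq0$ is separable and $L\succeq0$ has orders at most $e=(e_1,\dots,e_m)$.

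**Corollary 1.** *Fix a model satisfying (a) or (b), with finite fourth moments. Let $\hat e$ minimize $\sum_ke_k$ among those $e$ that satisfy the same condition and for which the sample covariance is within $n^{-1/4}$ of $\mathbb M_e$. Then $\mathbb P\{\hat e=(d_1,\dots,d_m)\}\to1$ as $n\to\infty$.*

This estimator requires non-convex optimization, and the corollary says nothing about large tensors. From now on all parameters may depend on $p=\max_kp_k\to\infty$. Put
$$p_*=p_1\cdots p_m,\qquad N=np_*,\qquad\lambda_*=\sqrt{p_*/n},\qquad r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|.$$
In white noise, $\lambda_*$ is the size at which a signal eigenvalue separates from the bulk of a mode-wise scatter matrix [4]. Fix constants $K\ge1$, $\delta\in(0,1/3)$ and $\theta_1,\dots,\theta_m>0$.

**Assumption 1.** We have $\log p=n^{o(1)}$ and, for every $k$,
$$p_k\ge p/K,\qquad d_k\le p^{1/3-\delta},\qquad n\prod_{j\ne k}r(\Sigma_j)\ge p\log^4p.$$

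**Assumption 2.** The noise $\mathcal E$ is Gaussian and, for every $k$,
$$\mathbb E(\mathcal Z_k\mathcal Z_k')\succeq\{\theta_k-o(1)\}\lambda_*I,\qquad\mathbb E\|\mathcal Z_k\|^4\le K^2\lambda_*^2.$$

Since $r(\Sigma)\ge1$, the matrices $\Sigma_k$ are unrestricted when $n\ge p\log^4p$. If their condition numbers are bounded, $n$ can be any positive power of $p$. The covariance of the core need not have any structure.

## 3 Self-augmentation estimator

### 3.1 Population-level methodology

Contract mode $j$ of $\mathcal X$ with a vector orthogonal to its loading space. The result is pure noise, and its covariance in any other mode $k$ is proportional to $\Sigma_k$. The data therefore already contain the noise that an augmentation method would have to simulate. We use it by giving the directions of mode $j$ weights that sum to zero. After whitening, such weights cancel the noise from the mode-$k$ scatter.

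Let $\mathbb H$ be the space of symmetric block-diagonal matrices $B=\operatorname{diag}(B_1,\dots,B_m)$, with $B_k$ of size $p_k$, under the Frobenius inner product. Let $\Pi_0$ be the projection that makes every block traceless. For a tensor $\mathcal A$, define an operator on $\mathbb H$ by
$$\{\Gamma(\mathcal A)B\}_k=\lambda_*^{-1}\sum_{j\ne k}\sqrt{\theta_j\theta_k}\;\mathcal A_k(\mathcal A\times_jB_j)_k'.$$
Then $\mathbb E\,\Gamma(\mathcal S+\mathcal E)\Pi_0=\Phi\Pi_0$, where $\Phi=\mathbb E\,\Gamma(\mathcal S)$.

Let $\rho$ be the unique positive solution of $\sum_k\theta_k^2/(\rho+\theta_k^2)=1$. Condition (1) says that $\rho>1$. The number $\rho$ is also the Perron root of the matrix $(\theta_j\theta_k1_{j\ne k})$, with eigenvector $(\theta_k/(\rho+\theta_k^2))_k$. Define
$$w_k=\frac{\theta_k^{3/2}}{\rho+\theta_k^2},\qquad P=\operatorname{diag}(P_k),\qquad\pi=\operatorname{diag}(w_kP_k),\qquad\mathbb V=\{B\in\mathbb H:B=PBP\}.$$

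**Lemma 1.** *Under Assumption 2, $\Phi$ is self-adjoint, preserves positive semidefiniteness, and satisfies $\Phi B=\Phi(PBP)\in\mathbb V$. Moreover, $\|\Phi\|\le K\sum_k\theta_k$ and $\Phi\pi\succeq\{\rho-o(1)\}\pi$.*

Thus $\Phi$ amplifies the signal by a factor $\rho$. We will see that sampling noise hides only those eigenvalues of $\Phi$ with modulus at most $\sqrt\rho$. The comparison $\rho>\sqrt\rho$ is the origin of (1).

### 3.2 Estimation of the noise covariance

Let $t_*=\lceil\log^2p\rceil$. Set aside $t_*+2$ batches, each of size $n_b=\lfloor n/\log^3p\rfloor$. The remaining $n_0\sim n$ observations form the main batch.

A *whitening step* uses one small batch to compute
$$\hat C_k=\frac{p_k}{n_bp_*}\sum_i\mathcal X_k^i(\mathcal X_k^i)',\qquad\hat\sigma^2=\operatorname{tr}(\hat C_k)/p_k.$$
The value of $\hat\sigma^2$ is the same for every $k$. The step then replaces each unused observation $\mathcal X$ by $\hat\sigma^{m-1}\mathcal X\times_{k=1}^m\hat C_k^{-1/2}$.

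**Lemma 2.** *Let Assumptions 1 and 2 hold, and put $\varepsilon=p\log^2p/\sqrt N$. After two whitening steps, the unused observations have the form $(\mathcal S+\mathcal E)\times_{k=1}^mB_k$. The matrices $B_k$ are independent of these copies of $(\mathcal S,\mathcal E)$, and $\|B_k'B_k-I\|\le\varepsilon$ with probability tending to one.*

### 3.3 Sample-level estimation

Let $\hat\Gamma_0$ be the average of $\Gamma$ over the whitened main batch. Let $\hat\Gamma_1,\dots,\hat\Gamma_{t_*}$ be its averages over the remaining small batches. Put
$$s_{kj}=\theta_j\theta_k\frac{p_j}{p_k}1_{j\ne k},\qquad D_k=\sum_js_{kj},\qquad z_0=\rho^{2/3},\qquad K_1=2K\sum_k\theta_k,$$
and let $\mathsf D$ be the operator that multiplies block $k$ by $D_k$.

A leading eigenvector of $\Phi$ may be concentrated on a small part of the loading spaces, so a spectral step alone does not count them. We use that step to obtain a seed projection $F$, from which an iteration reaches the remaining directions.

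**Algorithm 1.** The inputs are the data, the bounds $\theta$ and $K$, and constants $\zeta,b>0$.

1. Perform two whitening steps, and set $\mathsf R=\Pi_0\hat\Gamma_0\Pi_0$.
2. For each $z\in\{z_0,z_0+\zeta,z_0+2\zeta,\dots\}\cap[z_0,z_0+K_1]$ and both signs, collect the eigenvectors of $z+\mathsf D/z\mp\mathsf R$ with eigenvalue at most $\zeta^{1/4}$. Let $(x^a)$ be an orthonormal basis of their span $\mathbb W\subset\mathbb H$.
3. Let $F$ be the spectral projection of the matrix $\sum_a(x^a)^2$ for the eigenvalues exceeding $p^{-1/3}$.
4. Let $\psi_k(x)=\min\{w_k,(x-\zeta)_+\}$ and $W^0=0$. For $t=1,\dots,t_*$, set
$$\hat A^t=\rho^{-5/6}\,\hat\Gamma_t\Pi_0(W^{t-1}+bF),\qquad W_k^t=\psi_k(\hat A_k^t).$$
5. Return $\hat d_k=\operatorname{rank}W_k^{t_*}$.

The operators have dimension $O(p^2)$ and can be formed in $O(Np^2)$ operations. The algorithm therefore runs in polynomial time.

### 3.4 Asymptotic properties of the estimator

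The seed need not contain the loading spaces. What it guarantees is that the directions it misses cannot amplify each other at the rate $\rho$.

**Lemma 3.** *Let Assumptions 1 and 2 and condition (1) hold, and define $\Phi$, $\pi$ and $\mathbb V$ from the whitened signal. Take $\zeta$ small enough and then $b$ large enough, depending only on $\theta$ and $K$. With probability tending to one, $\operatorname{rank}F\le p^{1-\delta}/2$ and*
$$\|\Phi J\|_F^2\le\rho^{3/2}\left(\|J\|_F^2+2b\langle F,J\rangle\right)\quad\text{for all }J\in\mathbb V\text{ with }0\preceq J\preceq\pi.$$

Lemma 1 says that the full signal is amplified at the rate $\rho$. Part of this amplification must therefore come from directions already found, and the missing part shrinks geometrically.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\sum_k\theta_k^2/(1+\theta_k^2)>1$. There are constants $\zeta,b>0$, depending only on $\theta$ and $K$, for which Algorithm 1 satisfies*
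$$\mathbb P(\hat d_k=d_k\text{ for all }k)\to1.$$

## 4 Lower bound

For the converse we choose the noise so that it cancels the signal in every mode-wise scatter matrix. Let $\Delta\to\infty$ with $\Delta\le\min(n,p)^{1/4}$, and put $d_k=\lceil\Delta/\theta_k\rceil$ and $\beta=\Delta/\sqrt N$. Draw independent, uniformly distributed projections $P_k$ of rank $d_k$, and define
$$Q_k=\frac{p_k}{d_k}P_k-I,\qquad\Sigma^\otimes=(1-\beta)\bigotimes_k\Big(I-\frac\beta{1-\beta}Q_k\Big),\qquad L=\beta\bigotimes_k(I+Q_k).$$
Under $\mathbb P_1$, given the projections, the observations are independent $\mathcal N(0,\Sigma^\otimes+L)$. Under $\mathbb P_0$ they are independent $\mathcal N(0,I)$, so all orders are zero.

Expanding the products gives
$$\Omega:=\Sigma^\otimes+L-I=\sum_{|J|\ge2}\omega_J\bigotimes_{k\in J}Q_k,\qquad\omega_J=\beta\{1+O(\beta)\},\tag{3}$$
where $J\subset\{1,\dots,m\}$ and identity matrices fill the other modes. Each $Q_k$ is traceless. Hence the population scatter matrices used in [2] are exactly the same under $\mathbb P_0$ and $\mathbb P_1$.

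**Theorem 3.** *Suppose that $p_k\asymp p$ for all $k$ and that $\log p=n^{o(1)}$. Every model in the mixture $\mathbb P_1$ satisfies Assumptions 1 and 2 for suitable $K$ and $\delta$. If $\sum_k\theta_k^2/(1+\theta_k^2)<1$, there is a constant $C$ such that, for large $p$, every polynomial $f$ of degree at most $\Delta$ in the observations satisfies*
$$(\mathbb E_1f-\mathbb E_0f)^2\le C\operatorname{Var}_0f.$$

A statistic *strongly separates* two laws if its standard deviations under both are negligible relative to the difference of its means. Theorem 3 excludes this for all the stated polynomials.

## 5 Discussion

Theorems 2 and 3 meet on the whole surface $\sum_k\theta_k^2/(1+\theta_k^2)=1$. For matrix-valued data this surface is $\theta_1\theta_2=1$, so a strong mode compensates for a weak one. The information that survives unknown separable noise lies in the dependence between modes, which the mode-wise scatter matrices discard.

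Theorem 3 concerns polynomials. It is the customary evidence of computational hardness [17], but it is neither an information-theoretic bound nor a proof against all polynomial-time algorithms. It also requires growing orders. In view of [6, 7], we do not expect a sharp constant for bounded orders.

Theorem 2 covers signals on the critical scale, and its estimator takes the bounds $\theta$ and $K$ as inputs. We have not treated very strong components alongside critical ones, non-Gaussian noise in high dimensions, or orders beyond $p^{1/3}$. The finite-sample behaviour of the algorithm also remains to be studied.

## Appendix A: Tensor notation

The $k$-flattening $\mathcal A_k$ has the mode-$k$ fibres of $\mathcal A$ as its columns, and $\mathcal A\times_kB$ multiplies each of these fibres by $B$. The mode-$k$ marginal of a covariance is its partial trace over the other modes.

We write $\|\cdot\|$ for the spectral norm of a matrix or of an operator on $\mathbb H$, and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions, including the positive part, act on symmetric matrices through their eigenvalues. The orthogonal projection onto a subspace $\mathbb V$ is $\Pi_{\mathbb V}$.

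## Appendix B: Proofs of technical results

Constants $c,C$ may change from line to line and do not depend on $p$. We put $d=\max_kd_k$. A quantity is *negligible* if it is $o(\log^{-a}p)$ for every $a$. Under Assumption 1, positive powers of $1/n$ and $1/p$ are negligible, and so are those of $p/\sqrt N\le Cn^{-1/2}$.

We use three standard tools.

**(T1)** [18]. Let $E$ be a standard Gaussian $p_k\times M$ matrix, $Q$ a symmetric matrix, and $A$ a $p_k\times M$ matrix. Then
$$\mathbb E\|EQE'-\operatorname{tr}(Q)I\|\le C(\sqrt p\,\|Q\|_F+p\|Q\|),\qquad\mathbb E\|AE'\|\le2\sqrt p\,\|A\|.$$
The first bound is the Hanson–Wright inequality combined with a net argument.

**(T2)** [19]. Let $A_a$ be fixed matrices with dimensions at most $h$, and let $g_a$ be independent standard Gaussians or random signs. Then
$$\Big(\mathbb E\Big\|\sum g_aA_a\Big\|^3\Big)^{1/3}\le C\sqrt{\log2h}\,\max\Big(\Big\|\sum A_aA_a'\Big\|,\Big\|\sum A_a'A_a\Big\|\Big)^{1/2}.$$
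By symmetrization, the average of $n$ independent copies of a matrix $Y$ differs from $\mathbb EY$ by at most $C\{\log(2h)\,\mathbb E\|Y\|^2/n\}^{1/2}$ in expected norm.

**(T3)** [20]. Let a function on $\prod_kSO(p_k)$ be 1-Lipschitz in Frobenius norm. It differs from its Haar mean by more than $x$ with probability at most $2e^{-cpx^2}$.

### Proof of Theorem 1

Suppose that $\Sigma^\otimes+L=\tilde\Sigma^\otimes+\tilde L$. After a change of basis in each mode, this reads $I+L=\bigotimes_kC_k+\tilde L$ with $C_k\succ0$. Let $\mathcal U_k$ and $\tilde{\mathcal U}_k$ be the loading spaces of $L$ and $\tilde L$. Let $a_k\le b_k$ be the extreme eigenvalues of $C_k$, and put $r_k=b_k/a_k$.

Let $k$ be one of the given modes, and take unit vectors $x\perp\mathcal U_k$ and $y\perp\tilde{\mathcal U}_k$. The tensor product of $x$ with top eigenvectors of the other $C_j$ is annihilated by $L$. The tensor product of $y$ with bottom eigenvectors is annihilated by $\tilde L$. Evaluating both sides of the identity on these two vectors gives
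$$a_k\prod_{j\ne k}b_j\le x'C_kx\prod_{j\ne k}b_j\le1\le y'C_ky\prod_{j\ne k}a_j\le b_k\prod_{j\ne k}a_j.\tag{4}$$
Hence $\prod_{j\ne k}r_j\le r_k$.

Under (a), choose the given mode with the smallest $r_k$. Then $r_k^2\le r_k$, so $r_k=1$, and therefore every $r_j=1$.

Under (b), we get $r_k=r_l$, with all other ratios equal to one. Thus (4) holds with equality in mode $l$, which gives $x'C_lx=a_l$ and $y'C_ly=b_l$. The two loading spaces in mode $l$ have total dimension below $p_l$, so we can take $x=y$. Again every $r_j=1$.

In both cases $\bigotimes_kC_k$ is a multiple of $I$, and (4) shows that the multiple is one. ∎

### Proof of Corollary 1

The set $\mathbb M_e$ is closed. Indeed, both summands stay bounded along a convergent sequence, and separability and the rank bounds pass to limits.

Suppose that the true covariance lies in $\mathbb M_e$ for an admissible $e$. If a factor of the separable summand had a null vector in mode $j$, we could choose a compressible mode $k\ne j$ and build a product vector annihilated by both summands. This contradicts positive definiteness. So Theorem 1 applies and gives $e_k\ge d_k$ for all $k$.

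The true covariance thus has positive distance from every other admissible $\mathbb M_e$. The sample covariance has error $O_P(n^{-1/2})$, and the claim follows. ∎

### Proof of Lemma 1

For $B,\tilde B\in\mathbb H$,
$$\langle\tilde B,\Gamma(\mathcal A)B\rangle=\lambda_*^{-1}\sum_{j\ne k}\sqrt{\theta_j\theta_k}\,\langle\mathcal A\times_k\tilde B_k,\mathcal A\times_jB_j\rangle.$$
This form is symmetric, and it is nonnegative when $B,\tilde B\succeq0$. Each inner product on the right is at most $\|\mathcal A_j\|\|\mathcal A_k\|\|B_j\|_F\|\tilde B_k\|_F$ in modulus. This gives the bound on $\|\Phi\|$, and also $\mathbb E\|\Gamma(\mathcal S)\|^2\le C$.

The statement about $\mathbb V$ follows from $\mathcal S\times_kP_k=\mathcal S$. Finally,
$$(\Phi\pi)_k=\lambda_*^{-1}\mathbb E(\mathcal S_k\mathcal S_k')\sum_{j\ne k}\sqrt{\theta_j\theta_k}\,w_j,$$
and $\theta_k\sum_{j\ne k}\sqrt{\theta_j\theta_k}\,w_j=\rho w_k$ by the definition of $\rho$. ∎

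### Proof of Lemma 2

Consider one whitening step. Normalize $\operatorname{tr}\Sigma_k=p_k$ by taking out a common factor $\sigma^2$. Let $S$ and $E$ be the $k$-flattenings of the signals and noises in the batch, placed side by side. Put $Q=I_{n_b}\otimes\bigotimes_{j\ne k}\Sigma_j$. Then
$$\hat C_k=\sigma^2\Sigma_k^{1/2}M_k\Sigma_k^{1/2},\qquad M_k=(S+E)Q(S+E)'/\operatorname{tr}Q.$$
The step turns an unused observation into $(\hat\sigma/\sigma)^{m-1}(\mathcal S+\mathcal E)\times_{k=1}^mB_k$, where $B_k'B_k=M_k^{-1}$. By the polar decomposition this is again of the form (2), with a rotated signal and with $\Sigma_k\propto B_kB_k'$.

In the first step, $r(Q)/p\to\infty$ by Assumption 1. Let $\Pi$ project onto the row space of $SQ^{1/2}$, which has dimension at most $d$. Then (T1) gives
$$M_k\succeq EQ^{1/2}(I-\Pi)Q^{1/2}E'/\operatorname{tr}Q=I+o_P(1).$$
The compression of $M_k$ to the orthogonal complement of the columns of $U_k$ is also $I+o_P(1)$. Therefore $r(M_k^{-1})=\{1-o_P(1)\}p_k$.

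In the second step we consequently have $r(Q)\asymp n_bp_*/p$ with probability tending to one. Also $\|S\|^2=O_P(n_b\lambda_*)$, so $\|S\|^2/r(Q)=O_P(p/\sqrt N)$. By (T1),
$$\|M_k-I\|=O_P\left(\sqrt{\frac p{r(Q)}}+\frac{\|S\|^2+\sqrt p\,\|S\|}{r(Q)}\right)=o_P(\varepsilon).$$
Finally, $\hat\sigma^2/\sigma^2=\operatorname{tr}(\Sigma_kM_k)/p_k=1+o_P(\varepsilon)$, and the scalar factor can be absorbed into $B_1$. ∎

In the proofs of Lemma 3 and Theorem 2 we condition on the two whitening batches and on the event in Lemma 2. After a polar decomposition, the observations are
$$\mathcal S+\mathcal E\times_{k=1}^mT_k,\qquad T_k=T_k',\quad\|T_k-I\|\le\varepsilon.$$
Here $\mathcal E$ is standard Gaussian. The new signal $\mathcal S$ has the same orders and satisfies Assumption 2 with $2K$ in place of $K$. All of $\Phi$, $P$, $\pi$ and $\mathbb V$ now refer to this signal, and $\|\Phi\|\le K_1$. We need two auxiliary results.

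**Lemma 4.** *Let $\rho>1$. Define $\mathsf G=n_0^{-1}\sum_i\Pi_0\Gamma(\mathcal E^i)\Pi_0$, summing over the main batch, and $\mathsf M_\pm(z)=z+\mathsf D/z\mp\mathsf G$. There is a constant $\gamma>0$, depending only on $\theta$ and $K$, such that the following hold for each fixed $z\in[z_0,z_0+K_1]$:*

- *(i) $\|\mathsf R-\Phi-\mathsf G\|=o_P(1)$;*
- *(ii) $\mathsf M_\pm(z)\succeq\gamma$ with probability tending to one;*
- *(iii) $\|\Pi_{\mathbb V}\{z\mathsf M_\pm(z)^{-1}-1\}\Pi_{\mathbb V}\|=o_P(1)$.*

**Proof.** (i) Fix $j\ne k$, and cut the batch into $M=n_0p_*/(p_jp_k)$ slices $Y_a$ of size $p_k\times p_j$. The $(k,j)$ block of $\hat\Gamma_0$ is a restriction of $\sqrt{\theta_j\theta_k}\,(n_0\lambda_*)^{-1}\sum_aY_a\otimes Y_a$. We split it into signal, cross and noise terms.

The signal terms sum to $\Phi+o_P(1)$, by (T2) and the proof of Lemma 1. For $v\in\mathbb V$ we have
$$\|v-\Pi_0v\|_F\le C\sqrt{d/p}\,\|v\|_F,\tag{5}$$
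so $\|\Pi_0\Phi\Pi_0-\Phi\|\to0$.

For standard Gaussian slices $E_a$ and fixed $A_a$, (T2) gives
$$\Big(\mathbb E\Big\|\sum A_a\otimes E_a\Big\|^3\Big)^{1/3}\le C\sqrt{p\log p}\,\max\Big(\Big\|\sum A_aA_a'\Big\|,\Big\|\sum A_a'A_a\Big\|\Big)^{1/2}.\tag{6}$$
In the cross terms, the $T_l$ with $l\ne j,k$ can be moved onto the signal. The maximum in (6) is then $O_P(n_0\lambda_*)$. So these terms are $O_P\{(p\log p/\sqrt N)^{1/2}\}=o_P(1)$.

For the noise term, let $\tilde E_a$ be independent copies of $E_a$. Then $E_a\otimes E_a-\tilde E_a\otimes\tilde E_a$ has the same law as $E_a\otimes\tilde E_a+\tilde E_a\otimes E_a$. Jensen's inequality and (6) give, for any real weights $\mu_a$,
$$\Big(\mathbb E\Big\|\sum_{a\le M}\mu_a\{E_a\otimes E_a-\mathbb E(E_a\otimes E_a)\}\Big\|^3\Big)^{1/3}\le C\max_a|\mu_a|\;p\sqrt{M\log p}.\tag{7}$$
Take the slices in an eigenbasis of the $T_l$, $l\ne j,k$. The noise term is then $(T_k\otimes T_k)(\sum_a\mu_aE_a\otimes E_a)(T_j\otimes T_j)$, times the normalizing factor, with $|\mu_a-1|\le C\varepsilon$. Since $p\sqrt M\asymp n_0\lambda_*$, (7) shows that replacing every $T_l$ by $I$ changes its centred part by $O_P(\varepsilon\sqrt{\log p})$.

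For traceless $B_j$ we have $|\operatorname{tr}(B_jT_j^2)|\le C\varepsilon\sqrt p\,\|B_j\|_F$. Hence the mean of the noise term, compressed by $\Pi_0$, has norm at most $C\varepsilon^2p_*/(p\lambda_*)=C\varepsilon\log^2p$. This is negligible, which proves (i).

*Gaussian comparison.* For a standard Gaussian vector $g$ and symmetric matrices $A$ and $B$, $\operatorname{Cov}(g'Ag,g'Bg)=2\operatorname{tr}(AB)$. Choose orthonormal bases of the traceless blocks, which have dimensions $h_k\sim p_k^2/2$. The diagonal blocks of $\mathsf G$ vanish. The entries of the blocks above the diagonal are centred and mutually uncorrelated, with variances
$$v_{jk}=\frac n{n_0}\,\frac{2\theta_j\theta_k}{p_jp_k},\qquad\text{so that}\quad h_jv_{jk}=s_{kj}+o(1).$$
Let $\tilde{\mathsf G}$ be the Gaussian operator with the same covariance.

Both operators are sums of $n_0$ independent centred terms with matching covariances. The norm of each term has third moment at most $C(\log p/n)^{3/2}$. For $\mathsf G$ this is (7) applied to one observation. We replace the terms one at a time, as in Lindeberg's method. Taylor's formula gives
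$$\mathbb Ef(\mathsf G)-\mathbb Ef(\tilde{\mathsf G})\to0\tag{8}$$
whenever the third derivative of $f$ in each direction $\mathsf H$ is bounded by $C\|\mathsf H\|^3\log^4p$.

(ii) Let $x$ and $y$ have traceless blocks with the same Frobenius norms $r_k$. Then
$$\|x_j\otimes x_k-y_j\otimes y_k\|_F^2\le r_k^2\|x_j-y_j\|_F^2+r_j^2\|x_k-y_k\|_F^2.$$
The Sudakov–Fernique inequality [18] therefore gives, for any fixed positive numbers $g_k$ and $\sum_kr_k^2=1$,
$$\mathbb E\sup_x\langle x,\tilde{\mathsf G}x\rangle\le2\sum_kr_k\Big(h_k\sum_{j\ne k}v_{jk}r_j^2\Big)^{1/2}\le\sum_kr_k^2\Big(\frac1{g_k}+\sum_js_{kj}g_j\Big)+o(1).$$
The matrix $(s_{kj})$ is diagonally similar to $(\theta_j\theta_k1_{j\ne k})$. So it has Perron root $\rho$, with an eigenvector $e$ whose entries are bounded above and below. For $g_k=1/z+te_k$, the last bracket equals
$$z+D_k/z-t(z^2-\rho)e_k+O(t^2).$$
Since $z^2\ge\rho^{4/3}>\rho$, a small fixed $t$ makes this at most $z+D_k/z-3\gamma$, with $\gamma>0$ uniform in $z$. The supremum is $O(1/p)$-Lipschitz in the underlying standard Gaussians, and $\|\tilde{\mathsf G}\|=O_P(1)$. Gaussian concentration and a finite net over $(r_k)$ now give $\pm\tilde{\mathsf G}\preceq z+\mathsf D/z-2\gamma$ with probability tending to one.

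To transfer this to $\mathsf G$, let $u=\log^2p$. The function $u^{-1}\log\operatorname{tr}e^{u\mathsf X}$ is within $O(1/\log p)$ of $\lambda_{\max}(\mathsf X)$. Duhamel's formula and Hölder's inequality give
$$\big|\partial_t^l\operatorname{tr}e^{u(\mathsf X+t\mathsf H)}\big|_{t=0}\le(u\|\mathsf H\|)^l\operatorname{tr}e^{u\mathsf X}.$$
So the $l$th derivative of this function is at most $Cu^{l-1}\|\mathsf H\|^l$ for $l\le3$. Composing it with a smooth cutoff and applying (8) proves (ii).

(iii) We may pass to a subsequence along which the $s_{kj}$ converge. Let $\hat g_k$ be the normalized trace of $\mathsf M_\pm(z)^{-1}$ over the $k$th traceless block. Put $c_k=z+D_k/z$ and $\mathsf C=z+\mathsf D/z$.

First consider $\tilde{\mathsf G}$. The two-sided bound in (ii) keeps $\|\mathsf C^{-1/2}\tilde{\mathsf G}\mathsf C^{-1/2}\|$ below a constant less than one. The Neumann series of the inverse therefore converges geometrically. By Wigner's moment computation, the normalized block traces of each term converge in probability to a sum over non-crossing pairings. Decomposing a pairing at its first pair shows that the limit $g$ of $(\hat g_k)$ is the smallest nonnegative solution of
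$$c_kg_k=1+g_k\sum_js_{kj}g_j.$$
The constant vector $1/z$ is a solution, so $y_k=1/z-g_k\ge0$. Subtracting the two equations gives
$$y_k=z^{-1}g_k\sum_js_{kj}y_j\le z^{-2}\sum_js_{kj}y_j.$$
As $z^2>\rho$, it follows that $y=0$.

Now apply (8) to smooth functions of the normalized block traces of $(\mathsf M_\pm(z)+i\eta)^{-1}$, for fixed $\eta>0$. On the event in (ii), these traces are within $\eta/\gamma^2$ of $\hat g_k$. Letting $\eta\downarrow0$ shows that $\hat g_k\to1/z$ in probability for $\mathsf G$ as well.

The law of $\mathsf G$ is invariant under the action $B_k\mapsto O_kB_kO_k'$ of $\prod_kSO(p_k)$. We may therefore rotate it by an independent Haar element and condition on the unrotated operator. For a unit vector $v\in\Pi_0\mathbb V$, the form $\langle v,\mathsf M_\pm(z)^{-1}v\rangle$ is $C/\gamma$-Lipschitz in the rotation. Its mean is $\sum_k\hat g_k\|v_k\|_F^2$, because the blocks are rotated independently and each is a nontrivial irreducible representation.

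Apply (T3) on a $1/4$-net of the unit sphere of $\Pi_0\mathbb V$. The net has at most $9^{md^2}=e^{o(p)}$ points. Together with (5), this proves (iii). ∎

**Lemma 5.** *For $t\ge1$, the quantity $\mathbb E\|\hat\Gamma_t\Pi_0B-\Phi B\|$ is negligible, uniformly over deterministic $B\in\mathbb H$ with bounded spectral norm and rank at most $r=p^{1-\delta}$.*

**Proof.** Put $\bar B=\Pi_0B$, so that $\|\bar B-B\|\le Cr/p$. By positivity, $\|\Phi(\bar B-B)\|\le Cr/p$. By (T2), the signal term differs from $\Phi\bar B$ by $O(\sqrt{\log p/n_b})$ in expected norm. By (T1), the cross terms have expected norm at most $C\{p/(n_b\lambda_*)\}^{1/2}$.

The noise term for the pair $(k,j)$ is a bounded multiple of $T_kEQE'T_k/(n_b\lambda_*)$. Up to the ordering of the factors,
$$Q=I_{n_b}\otimes(T_j\bar B_jT_j)\otimes\bigotimes_{l\ne j,k}T_l^2.$$
We have $\|Q\|\le C$ and $\|Q\|_F^2\le Cn_brp_*/p^2$. The matrix $\bar B_j$ is traceless with nuclear norm at most $Cr$, so $|\operatorname{tr}Q|\le Cn_br\varepsilon p_*/p^2$. By (T1), the expected norm of the noise term is at most
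$$C\left(\sqrt{\frac{nr}{n_bp}}+\frac p{n_b\lambda_*}+\frac{r\log^2p}p\right).$$
Since $n_b\lambda_*\asymp\sqrt N/\log^3p$, all these bounds are negligible. ∎

### Proof of Lemma 3

In this proof $C$ does not depend on $\zeta$. Take $\zeta^{1/4}<\gamma$. There are at most $C/\zeta$ pairs of a grid point and a sign, so Lemma 4 holds for all of them simultaneously.

By parts (i) and (ii), each operator in step 2 has at most $\operatorname{rank}\Phi\le md^2$ eigenvalues not exceeding $\zeta^{1/4}$. Hence, for large $p$,
$$\operatorname{rank}F\le p^{1/3}\dim\mathbb W\le C\zeta^{-1}p^{1-2\delta}\le p^{1-\delta}/2.$$

Let $z$ be a grid point, and let $v$ lie in the spectral subspace of $\pm\Phi$ for $[z,z+\zeta)$. Put $x=z\mathsf M_\pm(z)^{-1}v$. By Lemma 4, uniformly in $v$,
$$\|x\|_F\le C\|v\|_F,\qquad\|\Pi_{\mathbb V}x-v\|_F=o_P(1)\|v\|_F,$$
$$(z+\mathsf D/z\mp\mathsf R)x=(z\mp\Phi)v+o_P(1)\|v\|_F.$$
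With probability tending to one, the last vector has norm at most $2\zeta\|v\|_F$. By the definition of $\mathbb W$, it follows that $\|x-\Pi_{\mathbb W}x\|_F\le2\zeta^{3/4}\|v\|_F$.

Now take any $J\in\mathbb V$. Let $J_>$ be its component along the eigenvalues of $\Phi$ with modulus at least $z_0$. Split $J_>$ according to grid point and sign, and add up the corresponding vectors $\Pi_{\mathbb W}x$. By the Cauchy–Schwarz inequality, this gives $y\in\mathbb W$ with
$$\|y\|_F\le C\zeta^{-1/2}\|J_>\|_F,\qquad\|\Pi_{\mathbb V}y-J_>\|_F\le C\zeta^{1/4}\|J_>\|_F.$$
Since $\|J_>\|_F^2=\langle\Pi_{\mathbb W}J,y\rangle+\langle J,J_>-\Pi_{\mathbb V}y\rangle$, we obtain
$$\|\Phi J\|_F\le z_0\|J\|_F+K_1\|J_>\|_F\le(z_0+C\zeta^{1/4})\|J\|_F+C\zeta^{-1/2}\|\Pi_{\mathbb W}J\|_F.\tag{9}$$

Suppose next that $0\preceq J\preceq\pi$, and put $J^\perp=(I-F)J(I-F)$. Then $\|J-J^\perp\|_F^2\le4\|FJ\|_F^2\le C\langle F,J\rangle$. The matrix $J^\perp\succeq0$ has rank at most $md$. The Cauchy–Schwarz inequality and the definition of $F$ give
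$$\sum_a\langle x^a,J^\perp\rangle^2\le\operatorname{tr}(J^\perp)\Big\langle\sum_a(x^a)^2,J^\perp\Big\rangle\le p^{-1/3}(\operatorname{tr}J^\perp)^2\le mdp^{-1/3}\|J\|_F^2.$$
Thus $\|\Pi_{\mathbb W}J\|_F\le o(1)\|J\|_F+C\langle F,J\rangle^{1/2}$.

Insert this into (9), and choose $\zeta$ so that $z_0+C\zeta^{1/4}<\rho^{3/4}$. Squaring and applying Young's inequality proves the claim for all sufficiently large $b$. ∎

### Proof of Theorem 2

Put $\kappa=\rho^{5/6}$. Choose $\zeta$ and $b$ as in Lemma 3, with $\zeta<\min_kw_k/4$. By Lemma 1, we can also take $\zeta$ so small that, for large $p$,
$$\Phi(\pi-2\zeta P)\succeq\kappa\pi.\tag{10}$$
We work on the event of Lemma 3.

Define $A^t=\kappa^{-1}\Phi(W^{t-1}+bF)$. This matrix is positive semidefinite, lies in $\mathbb V$, and has bounded spectral norm. Approximate $\psi_k$ uniformly by polynomials on a compact interval. This shows that there is a constant $\eta\in(0,\zeta)$, independent of the dimension, such that $\|\hat A^t-A^t\|\le\eta$ implies
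$$\|W_k^t-\psi_k(A_k^t)\|\le\zeta,\qquad\operatorname{rank}W_k^t\le d_k.\tag{11}$$
The rank bound follows from Weyl's inequality.

As long as (11) has held in the previous round, $W^{t-1}+bF$ meets the conditions of Lemma 5. It is also independent of batch $t$. Markov's inequality and a union bound over the $t_*$ rounds show that, with probability tending to one, $\|\hat A^t-A^t\|\le\eta$ in every round.

We measure what is still missing by
$$H^0=\pi,\qquad H^t=(\pi-A^t)_+,\qquad J^t=(H^t-bPFP)_+.$$
These matrices belong to $\mathbb V$ and lie between $0$ and $\pi$. Since $\psi_k(x)\ge\min(w_k,x)-\zeta$, (11) gives $PW^tP\succeq\pi-H^t-2\zeta P$. This also holds for $t=0$. Therefore
$$P(W^t+bF)P\succeq\pi-2\zeta P-J^t.$$
Apply $\kappa^{-1}\Phi$ and use (10). This yields $\pi-A^{t+1}\preceq\kappa^{-1}\Phi J^t$. Taking the inner product with $H^{t+1}$ gives
$$\|H^{t+1}\|_F\le\kappa^{-1}\|\Phi J^t\|_F.$$

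On the other hand, $\|J^t\|_F^2=\langle J^t,H^t\rangle-b\langle J^t,F\rangle$, so
$$\|J^t\|_F^2+2b\langle F,J^t\rangle=2\langle J^t,H^t\rangle-\|J^t\|_F^2\le\|H^t\|_F^2.$$
Lemma 3 now gives $\|H^{t+1}\|_F\le\rho^{-1/12}\|H^t\|_F$. Hence $\|H^{t_*}\|_F\le C\sqrt d\,\rho^{-t_*/12}\to0$.

It follows that $A_k^{t_*}\succeq w_kP_k/2$ for large $p$. So $\hat A_k^{t_*}$ has exactly $d_k$ eigenvalues above $\zeta$, which means that $\hat d_k=d_k$. ∎

### Proof of Theorem 3

*The assumptions.* We have $\beta\|Q_k\|\le Cp/\sqrt N\to0$. So the noise factors are $I+o(1)$, and Assumption 1 holds for any $\delta<1/12$. The whitened core has independent Gaussian entries with common variance $\{1+o(1)\}\Delta\lambda_*/\prod_kd_k$. Therefore
$$\mathbb E(\mathcal Z_k\mathcal Z_k')=\{1+o(1)\}(\Delta/d_k)\lambda_*I,\qquad\Delta/d_k\to\theta_k.$$
The fourth moment bound follows from the usual norm bound for Gaussian matrices, since $d_k\le C\prod_{j\ne k}d_j$.

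*Reduction to traces.* Let $\tilde\Omega$ be an independent copy of (3), built from projections $\tilde P_k$. Let $(h_a)$ be the orthonormal Hermite polynomials under $\mathbb P_0$. It suffices to bound $V=\sum_{|a|\le\Delta}(\mathbb E_1h_a)^2$. Odd degrees contribute nothing, and
$$\sum_{|a|=2j}\mathbb E_\Omega h_a\;\mathbb E_{\tilde\Omega}h_a=[t^j]\det(I-t\Omega\tilde\Omega)^{-n/2}.$$
For small $\Omega$ and $\tilde\Omega$, this is the degree-wise expansion of the Gaussian integral of the product of the two likelihood ratios. Both sides are polynomials, so the identity holds in general. With $x_l=\frac n2\operatorname{tr}(\Omega\tilde\Omega)^l$, we get
$$V=\sum_{j\le\Delta/2}\mathbb E\,[t^j]\exp\Big(\sum_{l\ge1}x_lt^l/l\Big).\tag{12}$$

We will use a comparison with Gaussian matrices. Realize $P_k$ as the projection onto the columns of a standard Gaussian $p_k\times d_k$ matrix $G$. Then $\mathbb E(GG'\mid P_k)=p_kP_k$. Jensen's inequality has two consequences:

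- $p_k\operatorname{tr}(P_k\tilde P_k)$ is dominated in convex order by $\chi^2_{d_k^2}$;
- $\nu_k=\max\{1,p_k\|P_k\tilde P_k\|^2/d_k\}$ satisfies $\|\nu_k\|_{L^q}\le C(1+q/d_k)$ for $q\ge1$.

*The higher traces.* Put $\alpha_k=d_k/p_k$ and substitute $Q_k=P_k/\alpha_k-I$ in (3). Then $\operatorname{tr}(\Omega\tilde\Omega)^l$ is a linear combination, with total absolute weight at most $(C\beta)^{2l}$, of products over $k$ of traces of words. Each word is obtained from $\{(P_k/\alpha_k)(\tilde P_k/\alpha_k)\}^l$ by deleting letters.

Suppose that a nonempty word has $a$ letters and $2s$ cyclic changes between $P_k$ and $\tilde P_k$. A deletion lowers $s$ by at most one, so $a-l\le s\le l$. The trace of the word is at most
$$\alpha_k^{-a}d_k\|P_k\tilde P_k\|^{2s}\le d_k(\nu_k/\alpha_k)^l.$$
The empty word obeys the same final bound. Put $\nu=\prod_k\nu_k$. Using $\prod_kd_k\ge c\Delta^2$ and $\Delta^2\le\sqrt n$, we obtain for $l\ge2$
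$$|x_l|\le(C\nu)^l\Delta^2\Big(\frac{\Delta^2}{n\prod_kd_k}\Big)^{l-1}\le y^l,\qquad y:=C\nu n^{-1/4}.$$
So the coefficients of $\exp(\sum_{l\ge2}x_lt^l/l)$ are bounded in modulus by those of $(1-yt)^{-1}$. By (12),
$$V\le\mathbb E(XY),\qquad X=\sum_{i\le\Delta}\frac{|x_1|^i}{i!},\qquad Y=\sum_{j\le\Delta}y^j.\tag{13}$$
For every fixed $q'\ge1$, the moment bound on $\nu_k$ gives $\|y\|_{L^{q'\Delta}}\to0$. Hence $\|Y\|_{L^{q'}}=O(1)$.

*The first trace.* Let $g_k=\{p_k\operatorname{tr}(P_k\tilde P_k)-d_k^2\}/(\sqrt2d_k)$. These variables are independent. Since the $Q_k$ are traceless, (3) gives
$$x_1=\frac N2\sum_{|J|\ge2}\omega_J^2\prod_{k\in J}\frac{\sqrt2g_k}{d_k}.$$
We have $N\beta^2=\Delta^2$ and $\Delta/d_k\le\theta_k$. Writing $|g|$ for the Euclidean norm of $(g_k)$, it follows that
$$|x_1|\le\{\rho+o(1)\}\frac{|g|^2}2+C\Delta^2\sum_{s=3}^m(|g|/\Delta)^s.\tag{14}$$
Here $\rho<1$ by hypothesis.

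The convex order comparison gives $\mathbb Ee^{tg_k}\le\exp[t^2/\{2(1-\sqrt2|t|/d_k)\}]$ for $\sqrt2|t|<d_k$. Apply Chernoff's bound along a finite net of directions in $\mathbb R^m$. For each small fixed $\eta>0$, this yields
$$\mathbb P(|g|>x)\le C_\eta\exp\{-\tfrac12(1-C\eta)\,x\min(x,\eta\Delta)\}.\tag{15}$$

Choose $\eta$ small and $q>1$ close to one, so that $q(\rho+C\eta)<1-C\eta$. On the event $|g|\le\eta\Delta$, (14) gives $X\le\exp\{(\rho+C\eta)|g|^2/2\}$. By (15), this event contributes $O(1)$ to $\mathbb EX^q$. On the complementary event, $X\le(C|g|)^{m\Delta}$. By (15), its contribution is at most $(C\Delta)^{C\Delta}e^{-c\Delta^2}$, which tends to zero.

Thus $\|X\|_{L^q}=O(1)$, and Hölder's inequality in (13) gives $V=O(1)$. Finally, expanding $f-\mathbb E_0f$ in Hermite polynomials and applying the Cauchy–Schwarz inequality gives $(\mathbb E_1f-\mathbb E_0f)^2\le V\operatorname{Var}_0f$. ∎
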